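\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{Limits of accuracy of the fast inverse square root algorithm with one or two additions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurate the fast inverse square root algorithm can be made without extra additions or subtractions. The form of the initial approximation is kept, arithmetic is exact and division-free, and multiplications are not counted. With one addition, the infimum of the maximal relative error over all codes and all magic constants is $4.334\ldots\cdot10^{-4}$. The best modified Newton-Raphson correction gives $6.50\cdot10^{-4}$. With two additions, the optimal error is of order exactly $h^5$, where $h\leqslant1$ measures the error of the initial approximation. Two Newton-Raphson corrections, however modified, give only $h^4$. The upper bound comes from an explicit fifth-order formula, and the lower bound holds even if the code depends on $h$. Iterating the formula gives $n$ correct bits with at most $0.862\log_2n+O(1)$ additions. Its error constant is large, so this last gain is asymptotic.
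\end{abstract}

\noindent{\bf Keywords}: inverse square root; magic constant; Newton-Raphson method; additive complexity; lower bounds

\section{Introduction}

A processor without a fast square root can approximate $1/\sqrt x$ by manipulating the bits of $x$ and then refining the result. The best known code of this kind is \textit{InvSqrt} \cite{Lomont,MWHHC}. Below, bits$(x)$ is the integer that encodes $x$, value$(\cdot)$ is the inverse map, and $R$ is the magic constant.
\begin{tabbing}
0000000\=122\=\kill
\>\textit{1.}\> y = value(R - (bits(x)$>>$1));\\
\>\textit{2.}\> y = y*(1.5 - 0.5*x*y*y);\\
\>\textit{3.}\> y = y*(1.5 - 0.5*x*y*y);
\end{tabbing}
Line \textit{1} produces the initial approximation, which we call the seed. Each of the other lines is a Newton-Raphson correction and contains one addition. Throughout the paper subtractions count as additions, and the operations of line \textit{1} are not counted.

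Walczyk, Moroz and Cie\'sli\'nski \cite{WMC} changed the coefficients in lines \textit{2} and \textit{3}. They obtained maximal relative errors $8.76\cdot10^{-4}$ after one correction and $5.76\cdot10^{-7}$ after two. Tuning all constants together gives about $6.50\cdot10^{-4}$ and $3.17\cdot10^{-7}$ in exact arithmetic \cite{Kadlec,WMC2,Day}, and Day \cite{Day} found the optimal constants for polynomial corrections of any prescribed degree. Other improvements change the seed \cite{MSH} or use corrections of higher order \cite{Brent}. A correction of order $d+1$ evaluated by Horner's rule takes $d$ additions, so these methods reach order at most $2^k$ with $k$ additions.

In this paper we prescribe only the number of additions. The degree and the shape of the code are free. This cost measure, additive complexity, was studied by Borodin and Cook \cite{BC}. Working in exact arithmetic without divisions, we obtain three results.
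\begin{itemize}
\item We find the exact limit of accuracy for one addition, and for any number of successive one-addition corrections (Theorem~\ref{th1}).
\item We give a correction of order five with two additions (Theorem~\ref{th2}). Thus doubling the number of correct digits with each addition is not optimal.
\item We prove that no choice of two-addition codes improves on the order five, even if constants and exponents are adapted to the accuracy of the seed (Theorem~\ref{th3}).
\end{itemize}

The number five has a known counterpart in real algebraic geometry. Kushnirenko conjectured that two trinomial equations in two unknowns have at most four non-degenerate positive solutions. Haas \cite{Haas} found a system with five, and Li, Rojas and Wang \cite{LRW} proved that five is the maximum. Mousseau \cite{Mousseau} obtained the same bound for the multiplicity of a solution. A code with two additions leads to such a system, but these results do not give our theorems. The exponents of a code must satisfy sign, integrality and parity conditions. Also, a bound on multiplicity does not bound the error from below when the code varies.

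\section{The seed and the class of codes}
\label{model}

As in the analytical parts of \cite{WMC,Day}, $x$ runs over all positive reals and round-off is ignored, including the bit lost in the shift. A \emph{seed} is a continuous positive function $y(x)$ such that $y(4x)=y(x)/2$ and
\begin{equation}
z=x\,y(x)^2
\end{equation}
is not constant. The values of $z$ fill an interval $[z_-,z_+]$, and we call
\begin{equation}
h=\ln(z_+/z_-)
\end{equation}
the \emph{width} of the seed. The maximal relative error of $Cy$ is smallest for $C=2/(\sqrt{z_-}+\sqrt{z_+})$, and then it equals
\begin{equation}\label{tanh}
\frac{\sqrt{z_+}-\sqrt{z_-}}{\sqrt{z_+}+\sqrt{z_-}}=\tanh\frac h4 .
\end{equation}

Line \textit{1} gives the seed $y=L^{-1}(c-L(x)/2)$. Here $L$ interpolates $\log_2$ linearly between consecutive powers of two, and $c$ depends on $R$. The smallest width of these seeds is known \cite{WMC2,Day} to be
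\begin{equation}\label{h0}
h_0=\ln(9/8).
\end{equation}
Indeed, where $y(x)=3/2$ we have $y(2x)=1$, so $z(x)/z(2x)=9/8$. For $R=\mathrm{0x5F200000}$ the seed equals $(9-2x)/8$, $(7-x)/8$ and $(11-x)/16$ on $[1,2]$, $[2,3]$ and $[3,4]$ respectively, which gives $[z_-,z_+]=[3/4,27/32]$.

A \emph{code} is a finite sequence of additions and multiplications applied to $x$, $y$, real constants and earlier results. Its output is a polynomial $\Pi(x,y)$. Suppose that its relative error is bounded. Let $\Pi_\omega$ collect the terms $x^iy^j$ of $\Pi$ with $2i-j=\omega$. The relative error at $4^nx$ is
\[
\sqrt x\,\sum_\omega 2^{n(\omega+1)}\,\Pi_\omega(x,y(x))-1 .
\]
This is bounded for $n\in\mathbb Z$, so $\Pi_\omega(x,y(x))=y^{-\omega}\Pi_\omega(z,1)$ vanishes for $\omega\neq-1$. Since $z$ takes infinitely many values, these $\Pi_\omega$ are zero polynomials. Therefore
\begin{equation}\label{form}
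\Pi(x,y)=y\,P(xy^2),\qquad P(z)=\Pi(z,1),
\end{equation}
and $P$ can be computed from $z$ with no more additions than $\Pi$.

Thus the limit of accuracy of codes with at most $k$ additions is
\begin{equation}
E_k(h)=\inf_P\ \max_{z\in[z_-,z_+]}\bigl|\sqrt z\,P(z)-1\bigr| ,
\end{equation}
where $P$ runs over the polynomials computable with at most $k$ additions. Rescaling needs no addition, so $E_k$ depends on the seed only through $h$.

A \emph{chain} of length $k$ is a code of the form
\begin{equation}
y_0=y,\qquad y_{i+1}=y_i\,P_i(xy_i^2)\quad(i=0,\ldots,k-1),
\end{equation}
where each $P_i$ is computable with at most one addition. The code \textit{InvSqrt} and both algorithms of \cite{WMC} are chains of length two.

\section{Corrections with one addition}
\label{one}

For $\theta\in[0,1]$ and real $s$ put
\begin{equation}
\Lambda_\theta(s)=\ln(1-\theta+\theta e^s)-\theta s .
\end{equation}
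We have $\Lambda_0=\Lambda_1=0$, $\Lambda_\theta(0)=\Lambda_\theta'(0)=0$ and $0\leqslant\Lambda_\theta''\leqslant1/4$. Hence $\Lambda_\theta$ is convex and satisfies Hoeffding's estimate \cite{Hoeffding}
\begin{equation}\label{hoef}
0\leqslant\Lambda_\theta(s)\leqslant s^2/8 .
\end{equation}
For $h>0$ define $\Psi(h)=\max_\theta\Lambda_\theta(h)$. Differentiation with respect to $\theta$ gives
\begin{equation}\label{psi}
\Psi(h)=\gamma-1-\ln\gamma,\qquad\gamma=\frac h{e^h-1}.
\end{equation}
As a maximum of convex functions, $\Psi$ is convex. It is positive and tends to zero with $h$. So it is increasing, and $\Psi(mh)\geqslant m\Psi(h)$ for $m\geqslant1$. The definition also gives $\Psi(h)<h$ and, taking $\theta=1/2$ for the lower bound,
\begin{equation}\label{psib}
\ln\cosh(h/2)\leqslant\Psi(h)\leqslant h^2/8 .
\end{equation}

Every quantity computed from $z$ before the first addition is a monomial. A polynomial computable with at most one addition therefore has the form
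\begin{equation}
P(z)=\kappa z^j(1+cz^m)^p
\end{equation}
with integers $j,p\geqslant0$ and $m\geqslant1$. If $P$ vanishes somewhere on $[z_-,z_+]$, the relative error is at least $1$, and later corrections of a chain do not change this.

Otherwise $|yP(z)|$ is a new seed. Its width $h'$ is the difference between the maximum and the minimum of $\varphi=\ln(zP(z)^2)$. We parametrize the interval by $z^m=z_-^m(1-\theta+\theta e^{mh})$. Then
\begin{equation}
\varphi=\frac{2j+1}m\,\Lambda_\theta(mh)+\chi(\theta),
\end{equation}
where $\chi=(2j+1)\theta h+2p\ln|1+cz^m|+\mathrm{const}$. The function $\chi$ is concave in $\theta$ and agrees with $\varphi$ at both endpoints. Consequently $\chi\geqslant\min\varphi$ on $[0,1]$. Choosing $\theta$ to maximize $\Lambda_\theta(mh)$, we get
\begin{equation}\label{low1}
h'\geqslant\frac{2j+1}m\,\Psi(mh)\geqslant\Psi(h).
\end{equation}

\section{Algorithm {\it InvSqrtPow}}
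\label{pow}

To approach the bound \eqref{low1}, we take
\begin{equation}\label{Ppow}
P(z)=(A-z)^p,\qquad A=\frac{z_+-qz_-}{1-q},\qquad q=e^{-h/(2p)} .
\end{equation}
Up to a constant factor, this is the modified Newton-Raphson correction for the root $x^{-1/(2p)}$ (compare \cite{Day}), applied to $y^{1/p}$ and raised to the power $p$.

For $z=z_-(1-\theta+\theta e^h)$ we have $A-z=(A-z_-)(1-\theta+\theta q)>0$. Hence
\begin{equation}
\varphi(z)-\varphi(z_-)=\Lambda_\theta(h)+2p\,\Lambda_\theta\Bigl(-\frac h{2p}\Bigr),
\end{equation}
and \eqref{hoef} yields
\begin{equation}\label{up1}
h'\leqslant\Psi(h)+\frac{h^2}{16p}\leqslant\Bigl(1+\frac1{2p}\Bigr)\frac{h^2}8 .
\end{equation}
The function $\Psi$ is continuous and increasing. We apply \eqref{low1} and \eqref{up1} at every step of a chain and let $p\to\infty$. Together with \eqref{tanh}, this proves our first result.

\begin{theorem}\label{th1}
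For a seed of width $h$, the infimum of the maximal relative error over all chains of length $k\geqslant1$ equals $\tanh\bigl(\Psi^{\circ k}(h)/4\bigr)$, where $\Psi^{\circ k}$ is the $k$-th iterate of \eqref{psi}. In particular,
\[
E_1(h)=\tanh\bigl(\Psi(h)/4\bigr).
\]
\end{theorem}

For $p=2$ and $k=2$ the code \textit{InvSqrtPow} reads:
\begin{tabbing}
0000000\=122\=\kill
\>\textit{1.}\> y = value(0x5F200000 - (bits(x)$>>$1));\\
\>\textit{2.}\> r = A1 - x*y*y; \ y = y*r*r;\\
\>\textit{3.}\> r = A2 - x*y*y; \ y = y*r*r;\\
\>\textit{4.}\> \textbf{return} C*y;
\end{tabbing}
The constant A1 is given by \eqref{Ppow} for the interval $[3/4,27/32]$. The endpoints of the next interval are the values of $z(A-z)^{2p}$ at $z_-$ and at $A/(2p+1)$, and they determine A2. The constant C is obtained from the final interval as in section~\ref{model}.

\section{Corrections with two additions}
\label{two}

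By Theorem~\ref{th1} and \eqref{psib}, the best error of chains of length two is asymptotic to $h^4/2048$ as $h\to0$. A general code has more freedom, because its second addition may combine any two earlier quantities.

Suppose that $P$ can be computed with two additions but not with one. The first addition produces a monomial times $f$, and the second produces $g$, where
\begin{equation}
f=1+cz^m,\qquad g=c_1z^{j_1}f^{n_1}+c_2z^{j_2}f^{n_2}.
\end{equation}
The output is
\begin{equation}\label{normal}
P=\kappa z^jf^Bg^G .
\end{equation}
All exponents are non-negative integers. Since neither addition is superfluous, the coefficients are non-zero, $m,G\geqslant1$, and $(j_1,n_1)\neq(j_2,n_2)$.

We put $z=e^t$, and from now on primes denote derivatives with respect to $t$. On an interval where $P>0$ and $f\neq0$ we have
\begin{equation}\label{H}
H:=\bigl(\sqrt z\,P\bigr)^{1/G}=R_1+R_2,\qquad R_i=C_i\,z^{a_i}|f|^{b_i},
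\end{equation}
with real constants $C_i$ and
\begin{equation}\label{expo}
a_i=\frac{2j+1}{2G}+j_i,\qquad b_i=\frac BG+n_i\qquad(i=1,2).
\end{equation}
The equations $f=1+cz^m$ and $R_1+R_2=1$ form the trinomial system mentioned in the introduction.

The function $S=f'/f$ satisfies $S'=S(m-S)$. Let
\begin{equation}
\mu_i=R_i'/R_i=a_i+b_iS,\qquad\nu=\mu_1-\mu_2 .
\end{equation}
Then $H$ solves the linear differential equation
\begin{equation}\label{ode}
\nu H''-\bigl(\nu(\mu_1+\mu_2)+\nu'\bigr)H'+QH=0,
\end{equation}
where
\begin{equation}\label{Q}
Q=\nu\mu_1\mu_2+\mu_1'\mu_2-\mu_1\mu_2' .
\end{equation}
Indeed, substituting $R_i'=\mu_iR_i$ and $R_i''=(\mu_i^2+\mu_i')R_i$ shows that both $R_1$ and $R_2$ solve it.

The coefficient $Q$ is a polynomial of degree at most three in $S$. In the next section we make it a perfect cube. In section~\ref{lower} we show that it cannot be too small.

\section{Algorithm {\it InvSqrtFive}}
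\label{five}

We normalize $f$ and $g$ to equal $1$ at $z=1$ and take
\begin{equation}\label{P5}
\begin{aligned}
f&=\frac{12035+z^{3009}}{12036},\qquad
g=\frac{13861\,f^{1616}-7801\,z^{1919}}{6060},\\[1ex]
P_*&=z^{672}\,f^{15865}\,g^3 .
\end{aligned}
\end{equation}
Here $G=3$, and near $t=0$ the terms of \eqref{H} are
\[
R_1=\frac{13861}{6060}\,z^{1345/6}f^{20713/3},\qquad
R_2=-\frac{7801}{6060}\,z^{12859/6}f^{15865/3}.
\]
Therefore
\begin{equation}
\mu_1=\frac{1345+41426\,S}6,\quad
\mu_2=\frac{12859+31730\,S}6,\quad
\nu=101\,(16S-19).
\end{equation}
At $t=0$ we have $S=1/4$, $\mu_1=7801/4$, $\mu_2=13861/4$ and $\nu=-1515$. It follows that
\begin{equation}\label{init}
H(0)=1,\qquad H'(0)=0 .
\end{equation}
Substituting $\mu_1$, $\mu_2$ and $S'=S(3009-S)$ into \eqref{Q}, we find
\begin{align*}
\frac{36}{101}\,Q={}&(16S-19)\bigl(17295355+575373784\,S+1314446980\,S^2\bigr)\\
&+4851684\,S\,(3009-S)\\
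={}&21031151680\,S^3-15773363760\,S^2\\
&+3943340940\,S-328611745 ,
\end{align*}
that is,
\begin{equation}\label{cube}
\frac{36}{101}\,Q=328611745\,(4S-1)^3 .
\end{equation}
Since $4S-1=12035\,t/4+O(t^2)$, the function $Q$ has a zero of order exactly three at $t=0$.

The function $H$ is not constant, because $P_*$ is a polynomial. By \eqref{init}, $H-1$ has a zero of some order $n\geqslant2$. The three terms of \eqref{ode} then vanish to the orders $n-2$, at least $n-1$, and $3$. Hence $n=5$. Comparing the coefficients of $t^3$ and using $\sqrt z\,P_*=H^3$, we obtain
\begin{equation}\label{order5}
\begin{aligned}
&\sqrt z\,P_*(z)=1+K(\ln z)^5+O\bigl((\ln z)^6\bigr),\\
&K=\frac{328611745}{3600}\Bigl(\frac{12035}4\Bigr)^3\approx2.5\cdot10^{15}.
\end{aligned}
\end{equation}
A relative error $\delta$ of $y$ corresponds to $z=(1+\delta)^2$. The relative error of $yP_*(z)$ is therefore $32K\delta^5+O(\delta^6)$.

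One step of \textit{InvSqrtFive} is given below. The quotients are precomputed constants. With repeated squaring, the step takes fewer than $70$ multiplications.
\begin{tabbing}
0000000\=122\=\kill
\>\textit{1.}\> z = x*y*y;\\
\>\textit{2.}\> f = (1/12036)*(12035 + z$^{3009}$);\\
\>\textit{3.}\> g = (13861/6060)*f$^{1616}$ - (7801/6060)*z$^{1919}$;\\
\>\textit{4.}\> y = y*z$^{672}$*f$^{15865}$*g$^{3}$;
\end{tabbing}

Now fix any seed. Since $\Psi$ is continuous and $\Psi(h)<h$, the iterates $\Psi^{\circ k}(h)$ tend to zero. By Theorem~\ref{th1}, a fixed chain makes the error so small that $i$ further steps of \textit{InvSqrtFive} reduce it below $2^{-5^i}$, for every $i$. On the other hand, \eqref{psib} gives $\Psi(s)\geqslant\alpha s^2$ on $(0,h]$ for some $\alpha>0$. Hence $\Psi^{\circ k}(h)\geqslant\alpha^{-1}(\alpha h)^{2^k}$, and a chain of length $k$ yields only $O(2^k)$ correct bits. We have proved the following.

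\begin{theorem}\label{th2}
The division-free iteration $y\mapsto yP_*(xy^2)$ uses two additions and converges locally to $1/\sqrt x$ with order five. For any fixed seed, relative error at most $2^{-n}$ for all $x>0$ is reached in exact arithmetic with $O(\log n)$ multiplications and
\[
2\log_5n+O(1)\leqslant0.862\log_2n+O(1)
\]
additions. Every chain with this accuracy has length at least $\log_2n-O(1)$.
\end{theorem}

The proof does not depend on how the exponents were found, but we indicate their origin. Requiring a triple root of $Q$ leads to the equation
\[
b^2=1+2\rho(3-2\rho)r+\rho(4-3\rho)r^2 .
\]
Here $b$ is the exponent of $f$ in $g$, and the exponents of $z$ in $f$ and $g$ are in the ratio $(r+\rho):b\rho$. One needs rational $r,\rho$ and an integer $b$ for which the exponent of $z$ in $\sqrt z\,P$ can be made half an odd integer. Fixing $\rho=19/15$ leads to the Pell-type equation $19u^2-3v^2=1$. Its solution $(602,1515)$ gives $r=9625/3$ and $b=1616$.

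\section{Impossibility of a higher order with two additions}
\label{lower}

The idea of \cite{WMC} is to adapt the coefficients of a correction to the size of the error. We now allow the exponents to be adapted as well, with no bound on their size, and show that the error is still at least a constant times $h^5$.

Let $0<h\leqslant1$. We write $X\ll Y$ or $Y\gg X$ if $X$ is at most a positive absolute constant times $Y$. Let $P$ be computable with at most two additions, and let $\varepsilon>0$ be its maximal error. We may assume $\varepsilon\leqslant1/2$. If one addition suffices for $P$, then $\varepsilon\gg h^2$ by Theorem~\ref{th1} and \eqref{psib}. So let $P$ be as in \eqref{normal}. On a $t$-interval of length $h$ we then have
\begin{equation}\label{eta}
H\geqslant\frac12,\qquad|H-1|\leqslant\eta:=\frac{2\varepsilon}G .
\end{equation}

\subsection*{Normalization}

Put $w=ce^{mt}$ and $d_i=a_i+mb_i$ for $i=1,2$. Then
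\begin{equation}\label{mul}
\mu_i=\frac{\ell_i}{1+w},\qquad\ell_i=a_i+d_iw .
\end{equation}
The substitution $t\to-t$, $w\to1/w$ preserves this form and replaces $(a_i,d_i)$ by $(-d_i,-a_i)$. Making it if necessary, we assume that $|w|\leqslant1$ on a subinterval $I$ of length $h/2$.

Let $\ell_3=\ell_1-\ell_2=a_3+d_3w$. Equation \eqref{ode}, multiplied by $(1+w)^3$, becomes
\begin{equation}\label{ode2}
(1+w)^2\ell_3H''-(1+w)\bigl[\ell_3(\ell_1+\ell_2)+m(d_3-a_3)w\bigr]H'+NH=0,
\end{equation}
where
\begin{equation}\label{N}
N(w)=\ell_1\ell_2\ell_3+mDw(1+w),\qquad D=d_1a_2-a_1d_2 .
\end{equation}
By \eqref{expo}, whether or not the substitution was made, the numbers $a_1,a_2,d_1,d_2$ have the same sign and modulus at least $1/(2G)$. Moreover, $a_3$ and $d_3$ are integers, not both zero. We use this to bound one coefficient of $N$ from below.

If $a_3\neq0$, put $M=\max(|a_1|,|a_2|)$. Then $M\geqslant|a_3|\geqslant1$ and
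\begin{equation}\label{N0}
G\,|N(0)|=G\,|a_1a_2a_3|\geqslant\tfrac12M|a_3|\geqslant\tfrac12 .
\end{equation}

If $a_3=0$, the coefficient of $w$ in $N$ is $N_1=d_3a_1(a_1+m)$. We claim that $|a_1+m|\geqslant1/(2G)$. This is clear if no substitution was made. Otherwise the original parameters satisfy $d_1=d_2$, which forces $n_1\neq n_2$. So some $b_i$ is at least $1$, and $d_1-m=d_i-m\geqslant a_i\geqslant1/(2G)$ in the original parameters, as claimed. One of $|a_1|$ and $|a_1+m|$ is at least $m/2$, and therefore
\begin{equation}\label{N1}
G\,|N_1|\geqslant\tfrac14m|d_3| .
\end{equation}
In both cases $N$ is not the zero polynomial.

\subsection*{Choice of a point}

Let $Z$ consist of $1$, $1/|d_1|$, $1/|d_2|$ and the moduli of the non-zero complex roots of $N$ and $\ell_3$. This set has at most seven elements. Divide $I$ into eight equal parts. In the interior of one of them $|w|$ avoids $Z$. Let $J$ be the middle third of that part. It has length $h/48$, and on $J$ the number $|w|$ differs from each element of $Z$ by a factor of at least
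\begin{equation}
\lambda=e^{mh/48}.
\end{equation}
In particular, $f$, $N$ and $\ell_3$ do not vanish on $J$.

For a polynomial $q=\sum q_iw^i$ and a point of $J$, write $\|q\|=\sum|q_i||w|^i$. This norm is submultiplicative. Every root $\zeta$ of $N$ satisfies
\[
|w-\zeta|\geqslant\frac{\lambda-1}{\lambda+1}\,\bigl(|w|+|\zeta|\bigr),
\]
and there are at most three roots. Thus on $J$
\begin{equation}\label{Nlow}
|N(w)|\gg\min(1,mh)^3\,\|N\| .
\end{equation}

Let $\sigma$ be the sign of $N\ell_3$ on $J$, let $t_0$ be the midpoint of $J$, and let $\tau=h/96$. By \eqref{eta}, the function $\sigma H+3\eta(t-t_0)^2/\tau^2$ is larger at both ends of $J$ than at $t_0$. So it has an interior minimum, at which
\[
|H'|\leqslant6\eta/\tau,\qquad\sigma H''\geqslant-6\eta/\tau^2 .
\]
All quantities below are evaluated at this point. Put
\[
u=\min(\|\ell_1\|,\|\ell_2\|),\quad U=\max(\|\ell_1\|,\|\ell_2\|),\quad V=\|\ell_3\|>0 .
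\]
We multiply \eqref{ode2} by the sign of $N$ and use $|1+w|\leqslant2$ and $H\geqslant1/2$. This gives
\begin{equation}\label{Nup}
G\,|N(w)|\ll\frac{\varepsilon T}{h^2},\qquad T:=V(1+hU)+hm\,|(d_3-a_3)w| .
\end{equation}
By \eqref{Nlow} and \eqref{Nup}, the bound $\varepsilon\gg h^5$ will follow from
\begin{equation}\label{goal}
\min(1,mh)^3\,G\|N\|\gg h^3\,T .
\end{equation}

\subsection*{Proof of the inequality \eqref{goal}}

Since $\min(1,mh)\geqslant h$, the estimate $G\|N\|\gg T$ is sufficient. We shall use
\begin{equation}\label{easy}
Gu\geqslant\tfrac12,\qquad V\leqslant2U,\qquad T\leqslant V(1+hU+hm),
\end{equation}
where the last inequality follows from $|w|\leqslant1$. There are four cases.

\medskip\noindent\emph{Case 1: $U\geqslant32m$.}
By Jensen's formula, the geometric mean of $|\ell_1\ell_2\ell_3|$ over the circle of radius $|w|$ is $\prod_{i=1}^3\max(|a_i|,|d_iw|)$. Hence $\|\ell_1\ell_2\ell_3\|\geqslant uUV/8$. Next, $D=d_3a_i-a_3d_i$ for both $i=1$ and $i=2$, so $|Dw|\leqslant uV$. By \eqref{N},
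\[
\|N\|\geqslant uV\,(U/8-2m)\geqslant uUV/16 .
\]
Therefore $G\|N\|\geqslant UV/32\gg T$.

\medskip\noindent\emph{Case 2: $U<32m$ and $a_3=0$.}
Here $V=|d_3w|$, and \eqref{N1} gives $G\|N\|\geqslant mV/4\gg T$.

\medskip\noindent\emph{Case 3: $U<32m$, $a_3\neq0$ and $\lambda>32m$.}
For $i=1,2$ we have $|d_iw|\leqslant U<\lambda$. By the choice of $J$, this forces $|d_iw|\leqslant1/\lambda$. Likewise $|w|\leqslant1/\lambda$. It follows that
\[
U\leqslant2M,\qquad V\leqslant2|a_3|,\qquad m\,|(d_3-a_3)w|\leqslant|a_3| .
\]
Thus $T\ll M|a_3|\leqslant2G\|N\|$ by \eqref{N0}.

\medskip\noindent\emph{Case 4: $U<32m$, $a_3\neq0$ and $\lambda\leqslant32m$.}
By \eqref{N0} and \eqref{easy}, we have $G\|N\|\geqslant1/2$ and $T\ll m(1+mh)$. If $mh\leqslant1$, then $h^3T\ll mh^3\leqslant(mh)^3$. If $mh>1$, then the bound on $\lambda$ gives
\[
h^3T\ll\frac{(mh)^4}{m^2}\leqslant\frac{\bigl(48\ln(32m)\bigr)^4}{m^2}\ll1 .
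\]
Either way \eqref{goal} holds.

\medskip
This proves $E_2(h)\gg h^5$. For the opposite inequality, rescale the seed so that $|\ln z|\leqslant h/2$. If $h$ is below a suitable absolute constant, \eqref{order5} gives $E_2(h)\ll h^5$. For the remaining $h$ it is enough that $E_2(h)\leqslant1$. We arrive at the last result.

\begin{theorem}\label{th3}
There are absolute constants $c_-,c_+>0$ such that
\[
c_-h^5\leqslant E_2(h)\leqslant c_+h^5\qquad(0<h\leqslant1).
\]
\end{theorem}

\section{Numerical values}

The bounds of Theorem~\ref{th1} increase with $h$. Their minimum over all magic constants is therefore attained at $h_0=\ln(9/8)$, where
\[
\Psi(h_0)\approx1.73377\cdot10^{-3},\qquad\Psi(\Psi(h_0))\approx3.7575\cdot10^{-7}.
\]
The table lists maximal relative errors in exact arithmetic. The rows for \textit{InvSqrtPow} are upper bounds obtained from \eqref{up1} and \eqref{tanh}. None of the entries is a machine measurement.

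\begin{center}
\begin{tabular}{lcc}
\hline
 & one correction & two corrections\\
\hline
\textit{InvSqrt} \cite{MWHHC} & $1.75\cdot10^{-3}$ & $4.60\cdot10^{-6}$\\
\textit{InvSqrt1} \cite{WMC} & $8.76\cdot10^{-4}$ & $5.76\cdot10^{-7}$\\
optimal linear corrections \cite{WMC2,Day} & $6.50\cdot10^{-4}$ & $3.17\cdot10^{-7}$\\
\textit{InvSqrtPow}, $p=2$ & $5.42\cdot10^{-4}$ & $1.84\cdot10^{-7}$\\
\textit{InvSqrtPow}, $p=8$ & $4.61\cdot10^{-4}$ & $1.13\cdot10^{-7}$\\
infimum over all chains & $4.334\cdot10^{-4}$ & $9.394\cdot10^{-8}$\\
\hline
\end{tabular}
\end{center}

Compared with a linear correction, $p=2$ costs one more multiplication per correction, and $p=8$ costs three more.

The code \textit{InvSqrtFive} is not meant for this range of accuracy. Two standard Newton-Raphson corrections turn a small error $\delta$ into one of modulus about $\frac{27}8\delta^4$. The leading term $32K|\delta|^5$ is smaller only for $|\delta|$ below roughly $4\cdot10^{-17}$.

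\section{Conclusions}

We have measured how far the results of \cite{WMC} can be improved in exact arithmetic with the same kind of seed, the same number of additions and no divisions. With one addition the error can be reduced by a factor approaching $2.02\ldots$, and no further. For two successive one-addition corrections the limiting factor is $6.1\ldots$.

For sufficiently accurate seeds, successive corrections are not the best use of two additions. Coupling the additions raises the order from four to five, and five cannot be exceeded. This saves about $14\%$ of the additions at high precision, at the price of a constant factor in the number of multiplications.

We have not determined the exact value of $E_2(h_0)$. Our results show that it is positive and less than $9.4\cdot10^{-8}$. The optimal order for three or more additions also remains open.

\begin{thebibliography}{99}

\bibitem{Lomont} C.~Lomont, Fast inverse square root, technical report, Purdue University, 2003.

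\bibitem{MWHHC} L.~V.~Moroz, C.~J.~Walczyk, A.~Hrynchyshyn, V.~Holimath, J.~L.~Cie\'sli\'nski, Fast calculation of inverse square root with the use of magic constant -- analytical approach, \emph{Appl. Math. Comput.} 316 (2018) 245--255.

\bibitem{WMC} C.~J.~Walczyk, L.~V.~Moroz, J.~L.~Cie\'sli\'nski, Improving the accuracy of the fast inverse square root algorithm, arXiv:1802.06302 (2018).

\bibitem{Kadlec} J.~Kadlec, Improving the fast inverse square root, web note, 2010.

\bibitem{WMC2} C.~J.~Walczyk, L.~V.~Moroz, J.~L.~Cie\'sli\'nski, Improving the accuracy of the fast inverse square root by modifying Newton-Raphson corrections, \emph{Entropy} 23 (2021) 86.

\bibitem{Day} M.~Day, Generalising the fast reciprocal square root algorithm, arXiv:2307.15600 (2023).

\bibitem{MSH} L.~V.~Moroz, V.~V.~Samotyy, O.~Y.~Horyachyy, Modified fast inverse square root and square root approximation algorithms: the method of switching magic constants, \emph{Computation} 9 (2021) 21.

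\bibitem{Brent} R.~P.~Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, arXiv:1004.3412.

\bibitem{BC} A.~Borodin, S.~Cook, On the number of additions to compute specific polynomials, \emph{SIAM J. Comput.} 5 (1976) 146--157.

\bibitem{Haas} B.~Haas, A simple counterexample to Kouchnirenko's conjecture, \emph{Beitr\"age Algebra Geom.} 43 (2002) 1--8.

\bibitem{LRW} T.-Y.~Li, J.~M.~Rojas, X.~Wang, Counting real connected components of trinomial curve intersections and $m$-nomial hypersurfaces, \emph{Discrete Comput. Geom.} 30 (2003) 379--414.

\bibitem{Mousseau} J.~Mousseau, Intersection multiplicity of a sparse curve and a trinomial curve, arXiv:2610.35037 (2026).

\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963) 13--30.

\end{thebibliography}

\end{document}
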